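\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}_{C^*}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{A sharp threshold for fast convergence of Levenberg--Marquardt methods on constrained nonsmooth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained nonsmooth equations whose solutions need not be isolated. Let $\omega$ be the constant of a local error bound, and let $\tau$ measure the nonsmoothness; in finite dimension, $\tau$ can be any number above the diameter of the Clarke Jacobian at a solution. We prove that $\tau/\omega=1$ is the exact threshold for superlinear convergence at a cost per iteration that is independent of the dimension. Below it, an inexact Levenberg--Marquardt method with feasible inexact projections converges Q-superlinearly if the mapping is semismooth at the limit point, and Q-quadratically if it is strongly semismooth there. No rank condition is needed, and the solution set may have kinks. Above it, every deterministic or randomized method can be held to a linear rate in Hilbert space. We also prove fast convergence of the unmodified Gauss--Newton and Levenberg--Marquardt methods when the Jacobians are surjective with modulus larger than $\tau$. This gives finite termination for underdetermined absolute value equations and for wide ReLU networks.
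\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the constrained equation
\begin{equation}\label{eq:prob}
x\in C,\qquad f(x)=0,
\end{equation}
where $C$ is a closed convex subset of an open set $\Omega\subset X$ and $f:\Omega\to Y$ is locally Lipschitz. The main case is $X=\R^n$, $Y=\R^m$. Since we want results that are free of the dimension, we allow $X$ and $Y$ to be real Hilbert spaces. The solution set is denoted by $C^*$, and its points need not be isolated.

The Levenberg--Marquardt (LM) method computes its step from
\begin{equation}\label{eq:LM}
(V_k^TV_k+\mu_kI)d=-V_k^Tf(x_k),\qquad V_k\in\partial f(x_k).
\end{equation}
For smooth $f$, a local error bound $\omega\dist(x)\le\|f(x)\|$ is enough for quadratic convergence \cite{YF}, and there are versions with constraints and inexact projections \cite{KYF,GGO}. For semismooth $f$, Newton's method is superlinear at solutions where the generalized Jacobians are nonsingular \cite{QS}.

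When $f$ is nonsmooth and the solutions are also nonisolated, the available results need more. The LP-Newton method \cite{FFH} needs a uniform accuracy of the linearizations, which for piecewise smooth systems is obtained from an error bound for each piece \cite{FHIS}. Charisopoulos and Davis \cite{CD} assume that semismoothness holds uniformly along $C^*$, and use up to $n$ subgradients per iteration. The hypotheses of \cite{FHIS} and \cite{CD} already fail at the origin for the equation $x_2+\varepsilon|x_1|=0$ in $\R^2$, for every $\varepsilon>0$. Other results use smoothness along a manifold \cite{HTPW} or a Dennis--Mor\'e condition \cite{ADPS}. Chen, Nashed and Qi \cite{CNQ} obtain superlinear convergence with outer inverses, but their limit solves $\Gamma f(x)=0$ for a linear map $\Gamma$, and need not be a zero of $f$.

De Oliveira and Oliveira \cite{OO} set out to prove that semismoothness and an error bound make an LM method with feasible inexact projections superlinear. Their hypothesis is
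\begin{equation}\label{eq:OO}
\|f(y)-f(x)-V(y-x)\|\le\tau\|y-x\|^{1+p},\qquad V\in\partial f(x),
\end{equation}
for all $x,y$ near a solution $x_*$, with $0\le p\le1$. If $p>0$, this forces $f$ to be differentiable. The nonsmooth case is therefore $p=0$, which their estimates, involving $1/p$, do not reach. In that case \eqref{eq:OO} is a bound on the size of the kinks: it holds for every $\tau>\diam\partial f(x_*)$. On its face, such a bound can only give a linear rate. We ask for which values of $\tau/\omega$ ordinary, pointwise semismoothness turns this into a superlinear rate.

We obtain the following answer.
\begin{enumerate}
\item If $\tau<\omega$, an LM method that uses one Jacobian and a bounded number of values of $f$ per iteration has Q-order $1+p$ whenever $f$ is semismooth of order $p$ at the limit point (Theorem~\ref{thm:main}). No rank condition is imposed. In finite dimension, the error bound is needed only on $C$ if the subproblems are solved over $C$.
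\item If $\tau/\omega$ is allowed to exceed $1$, by however little, no method has this property. In Hilbert space, every method can be held to a linear rate (Theorem~\ref{thm:lower}).
\item The damping rule of \cite{OO} can give only a linear rate for arbitrarily small $\tau/\omega$ (Example~\ref{ex:fail}). However, if the Jacobians are surjective with modulus larger than $\tau$, the unmodified Gauss--Newton method is superlinear. So is the method of \cite{OO} near solutions interior to $C$ (Theorem~\ref{thm:GN} and Corollary~\ref{cor:OO}).
\end{enumerate}

The usual analysis compares $x_k$ with the nearest solution. That solution changes with $k$, which is why uniform assumptions appear. We compare $x_k$ with the limit $\bar x$ instead. Semismoothness at $\bar x$ says that the error after a Newton step lies almost in the kernel of $V_k$. We then show that the \emph{later} steps cannot travel along this kernel. Since they do arrive at $\bar x$, the error after the Newton step was already small.

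Section~\ref{sec:not} fixes the notation. Section~\ref{sec:method} presents the method and its convergence, and Section~\ref{sec:sharp} the lower bound. The unmodified methods are treated in Section~\ref{sec:plain} and applied in Section~\ref{sec:appl}. Section~\ref{sec:concl} lists what remains open.

\section{Notations and definitions}\label{sec:not}

We write $B_\delta(x)$ for a closed ball, $V^T$ for the adjoint of $V$, and $\dist(x):=\inf_{s\in C^*}\|x-s\|$. For a closed convex set $K$, $P_K$ is the projection onto $K$ and $N_K(y)$ is the normal cone at $y$.

For each $x$ we are given a nonempty set $\partial f(x)$ of bounded linear maps from $X$ to $Y$. In finite dimension the standard choice is the Clarke generalized Jacobian \cite{Clarke}, but we use only the properties that are stated.

\begin{definition}
The mapping $f$ is \emph{semismooth} at $\bar x$ if
\[
\sup_{V\in\partial f(x)}\|f(x)-f(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x.
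\]
It is semismooth \emph{of order} $p\in(0,1]$ at $\bar x$ if the left side is $O(\|x-\bar x\|^{1+p})$.
\end{definition}

\begin{remark}
Unlike \eqref{eq:OO}, this is a condition at the single point $\bar x$. With the Clarke Jacobian, piecewise $C^2$ mappings are semismooth of order $1$ (strongly semismooth) at every point. Locally Lipschitz semialgebraic mappings are semismooth of some positive order at every point \cite{BDL}.
\end{remark}

We need one known property of convex sets; see \cite[Theorem~2.1]{Pang}.

\begin{proposition}\label{prop:normal}
Let $K\subset\R^n$ be closed and convex, $\bar x\in K$ and $\varepsilon>0$. For all $y\in K$ close enough to $\bar x$ and all $v\in N_K(y)$, we have $\langle v,y-\bar x\rangle\le\varepsilon\|v\|\|y-\bar x\|$.
\end{proposition}
\begin{proof}
Otherwise the inequality fails for some $y_i\to\bar x$ and unit normals $v_i\to v$. Then $v\in N_K(\bar x)$, so $\langle v_i,y_i-\bar x\rangle\le\|v_i-v\|\|y_i-\bar x\|$, a contradiction.
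\end{proof}

\section{A Levenberg--Marquardt method with frozen corrections and feasible inexact projections}\label{sec:method}

We use the inexact projection of \cite{OF,GGO,OO}.

\begin{definition}\label{def:proj}
For $\epsilon\ge0$, the symbol $P_C(y,\epsilon)$ denotes any $w\in C$ such that $\langle y-w,z-w\rangle\le\epsilon$ for all $z\in C$.
\end{definition}

Taking $z=P_C(y)$ and adding $\langle y-P_C(y),w-P_C(y)\rangle\le0$ gives
\begin{equation}\label{eq:proj}
\|P_C(y,\epsilon)-P_C(y)\|\le\sqrt\epsilon .
\end{equation}

Fix a closed convex set $K$ with $C\subset K\subset X$. The subproblems are posed over $K$, and the error bound will be required on $K$. The choice $K=X$ is the setting of \cite{OO}. The choice $K=C$ corresponds to the weaker, constrained error bound.

\medskip\hrule
\begin{algorithm}\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Choose $\lambda,h,\nu>0$, $\theta\ge0$, an integer $M\ge1$ and $x_0\in C$. Set $k=0$ and $\gamma_0=0$.
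\item[Step 1.] Put $f_k:=f(x_k)$, and \textbf{stop} if $f_k=0$.
\item[Step 2.] Take $V_k\in\partial f(x_k)$ and let
\[
m_k(u):=\|f_k+V_k(u-x_k)\|+\lambda\|u-x_k\|.
\]
Find $u_k\in K$ with $m_k(u_k)\le\|f_k\|$ and $m_k(u_k)\le\inf_Km_k+\|f_k\|^2$.
\item[Step 3.] If
\begin{equation}\label{eq:test}
\|f(u_k)\|\le\min\{\nu,\ \gamma_k\|f_k\|\}\,\|f_k\|,
\end{equation}
set $y_k:=u_k$ and $\gamma_{k+1}:=\gamma_k$. Otherwise, starting from $y^0:=u_k$, compute
\begin{equation}\label{eq:corr}
y^{j+1}:=P_K\big(y^j-hV_k^Tf(y^j)\big),\qquad j=0,\dots,M-1,
\end{equation}
and set $y_k:=y^M$ and $\gamma_{k+1}:=\gamma_k+1$.
\item[Step 4.] Set $x_{k+1}:=P_C(y_k,\theta^2\|f(y_k)\|^2)$, increase $k$ by one, and return to Step~1.
\end{description}
\end{algorithm}
\hrule\medskip

We call iteration $k$ \emph{corrected} if \eqref{eq:test} fails. Thus $\gamma_k$ counts the corrected iterations before $k$.

\begin{remark}
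Step~2 is an LM step with an implicit damping parameter. Let $K=X$, let $x_k+d$ minimize $m_k$, and put $\ell=f_k+V_kd$. If $d$ and $\ell$ are nonzero, then $d$ solves \eqref{eq:LM} with $\mu_k=\lambda\|\ell\|/\|d\|$. If $\ell=0$, then $d$ is the Newton step of least norm. This unsquared model is that of robust least squares \cite{EL}. The corrections \eqref{eq:corr} are Landweber steps \cite{HNS} in which the Jacobian is reused, as in Shamanskii-type methods \cite{Fan}. Here the Jacobian is frozen in order to control the direction in which the limit lies.
\end{remark}

\begin{remark}
The tolerance in Step~4 is tied to the new residual. The tolerance $\theta^2\|d_k\|^2$, which is allowed in \cite{OO}, is too large when the solution lies on the boundary of $C$. For $f(x)=x$, $C=[0,1]$, $\theta\in(0,1)$ and small $\mu_k$, it admits $x_{k+1}=\theta x_k/(1+\mu_k)$.
\end{remark}

Our assumptions are the following.
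\begin{itemize}
\item[\textbf{(H0)}] $x_*\in C^*$ and $B:=B_\delta(x_*)\subset\Omega$.
\item[\textbf{(H1)}] $f$ is $L$-Lipschitz on $B$. For all $x,y,z\in B$ and $V\in\partial f(x)$, we have $\|V\|\le L$ and
\[
\|f(y)-f(z)-V(y-z)\|\le\tau\|y-z\|.
\]
\item[\textbf{(H2)}] $\omega\dist(x)\le\|f(x)\|$ for all $x\in K\cap B$, where $0<\omega\le L$.
\end{itemize}

For the Clarke Jacobian, (H1) holds on a small ball for every $\tau>\diam\partial f(x_*)$. This follows from upper semicontinuity and the mean value theorem \cite[Propositions~2.6.2 and~2.6.5]{Clarke}. In particular, $\tau$ is arbitrarily small if $f$ is $C^1$.

For the rest of this section we assume (H0)--(H2) and $\tau<\omega$. We put
\[
g:=\omega-\tau,\qquad\kappa:=L/g\ge1,\qquad\beta:=1+\theta L,
\]
and choose the parameters
\begin{equation}\label{eq:par}
\lambda:=\frac g8,\qquad h:=\frac{g}{\omega L^2},\qquad\nu:=\frac{\omega}{2\beta L},\qquad M:=\big\lceil2\kappa^2\log(220\kappa^2\beta)\big\rceil .
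\end{equation}
If $y\in B_{\delta/3}(x_*)$, the solutions that are almost nearest to $y$ lie in $B$. Hence
\begin{equation}\label{eq:upper}
\|f(y)\|\le L\dist(y),\qquad y\in B_{\delta/3}(x_*).
\end{equation}

The first lemma adapts the classical monotonicity argument for the Landweber iteration \cite{HNS}.

\begin{lemma}\label{lem:corr}
Let $V\in\partial f(x)$ with $x\in B$. Let $y^0\in K$ satisfy $\|y^0-x_*\|+2\kappa\dist(y^0)\le\delta/3$, and let $y^{j+1}=P_K(y^j-hV^Tf(y^j))$. Then all $y^j$ lie in $B_{\delta/3}(x_*)$, and
\begin{gather}
\dist(y^j)\le\Big(1-\frac1{2\kappa^2}\Big)^j\dist(y^0),\label{eq:c1}\\
h\sum_j\|f(y^j)\|\le\frac2g\dist(y^0),\qquad\sum_j\|y^{j+1}-y^j\|\le2\kappa\dist(y^0).\label{eq:c2}
\end{gather}
\end{lemma}
\begin{proof}
Suppose that $y^j\in B_{\delta/3}(x_*)$, and write $D=\dist(y^j)$ and $R=\|f(y^j)\|$. For $s\in C^*\cap B$, (H1) gives $\langle f(y^j),V(y^j-s)\rangle\ge R^2-\tau R\|y^j-s\|$. Since $s\in K$,
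\[
\|y^{j+1}-s\|^2\le\|y^j-s\|^2-2h\big(R^2-\tau R\|y^j-s\|\big)+h^2L^2R^2 .
\]
Let $\|y^j-s\|\to D$, and use $\omega D\le R$ and $hL^2=g/\omega$. We obtain
\[
\dist(y^{j+1})^2\le D^2-\frac{gh}\omega R^2\le D^2-ghRD\le\Big(D-\frac{gh}2R\Big)^2 .
\]
By \eqref{eq:upper}, $ghR\le D$. Therefore
\[
\dist(y^{j+1})\le D-\frac{gh}2R\le\Big(1-\frac1{2\kappa^2}\Big)D .
\]
Moreover, $\|y^{j+1}-y^j\|\le hLR$ because $y^j\in K$. Summing these inequalities gives \eqref{eq:c2} for the partial sums. This keeps $y^{j+1}$ in $B_{\delta/3}(x_*)$, and the lemma follows by induction.
\end{proof}

From now on, $D_k:=\dist(x_k)$.

\begin{lemma}\label{lem:lin}
Let $x_0\in C$ and $\|x_0-x_*\|\le\delta/(165\kappa^2)$. Then Algorithm~\ref{alg} is well defined. Unless it stops at a solution, $\{x_k\}$ converges to some $\bar x\in C^*$, and
\begin{equation}\label{eq:lin}
D_{k+1}\le\beta\dist(y_k)\le\tfrac12D_k,\qquad\|x_k-\bar x\|\le54\kappa^2D_k .
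\end{equation}
In every corrected iteration,
\begin{equation}\label{eq:tail}
\max\{\|y_k-\bar x\|,\ \|x_{k+1}-\bar x\|\}\le\tfrac14\|u_k-\bar x\|.
\end{equation}
\end{lemma}
\begin{proof}
We prove by induction that
\begin{equation}\label{eq:inv}
\|x_k-x_*\|+54\kappa^2D_k\le\delta/3 .
\end{equation}
This holds for $k=0$. Assume it for $k$. Since $m_k(u_k)\le\|f_k\|\le LD_k$,
\[
\|u_k-x_k\|\le8\kappa D_k,\qquad\dist(u_k)\le9\kappa D_k .
\]
Hence $y^0=u_k$ satisfies the hypothesis of Lemma~\ref{lem:corr}. If \eqref{eq:test} holds, then (H2) gives $\beta\dist(y_k)\le\beta\nu\|f_k\|/\omega\le D_k/2$. Otherwise, \eqref{eq:c1} and the choice of $M$ give
\begin{equation}\label{eq:gain}
\beta\dist(y_k)\le\frac{\dist(u_k)}{220\kappa^2}\le\frac{D_k}2 .
\end{equation}
In both cases $y_k\in B_{\delta/3}(x_*)$ and $\|y_k-u_k\|\le18\kappa^2D_k$.

Since $C^*\subset C$, both $\|P_C(y_k)-y_k\|$ and $\dist(P_C(y_k))$ are at most $\dist(y_k)$. By \eqref{eq:proj} and \eqref{eq:upper},
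\begin{equation}\label{eq:step4}
\max\{\|x_{k+1}-y_k\|,\ D_{k+1}\}\le\beta\dist(y_k)\le D_k/2 .
\end{equation}
Adding the three displacements gives $\|x_{k+1}-x_k\|\le27\kappa^2D_k$, so \eqref{eq:inv} holds for $k+1$.

The same bounds show that $\{x_k\}$ has a limit $\bar x\in C$ and that \eqref{eq:lin} holds. By \eqref{eq:upper}, $f(\bar x)=0$. Finally, by \eqref{eq:lin} and \eqref{eq:step4}, the left side of \eqref{eq:tail} is at most $55\kappa^2\beta\dist(y_k)$. In a corrected iteration this is at most $\dist(u_k)/4$, by \eqref{eq:gain}.
\end{proof}

The next lemma is the main step. It shows that $V_k$, which may have a large kernel, is bounded below on the one vector that matters. Define
\[
\Delta_k:=\|f_k-V_k(x_k-\bar x)\|.
\]

\begin{lemma}\label{lem:key}
In the setting of Lemma~\ref{lem:lin}, suppose that the sequence is infinite. If $K=X$, then every corrected iteration satisfies
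\begin{equation}\label{eq:key}
\|V_k(u_k-\bar x)\|\ge\frac g4\|u_k-\bar x\|\qquad\text{and}\qquad\|u_k-\bar x\|\le\frac8g\big(2\Delta_k+\|f_k\|^2\big).
\end{equation}
If $K$ is arbitrary and $\dim X<\infty$, the same holds in every corrected iteration with $k$ large enough.
\end{lemma}
\begin{proof}
Put $a:=u_k-\bar x$, so that $\dist(u_k)\le\|a\|$. For the points \eqref{eq:corr}, let
\[
z:=h\sum_{j=0}^{M-1}f(y^j),\qquad v^{j+1}:=y^j-hV_k^Tf(y^j)-y^{j+1}\in N_K(y^{j+1}).
\]
All corrections use the same $V_k$, so
\begin{equation}\label{eq:decomp}
a=V_k^Tz+\sum_{j=1}^Mv^j+(y_k-\bar x).
\end{equation}
By \eqref{eq:c2} and \eqref{eq:tail}, $\|z\|\le2\|a\|/g$ and $\|y_k-\bar x\|\le\|a\|/4$.

We claim that $\sum_j\langle v^j,a\rangle\le\|a\|^2/4$. If $K=X$, all $v^j$ vanish. In the other case, $y^j\in K$ gives $\|v^{j+1}\|\le hL\|f(y^j)\|$. So \eqref{eq:c2} yields
\[
\sum_j\|v^j\|\le2\kappa\|a\|,\qquad\|y^j-\bar x\|\le3\kappa\|a\|.
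\]
Since $u_k\to\bar x$, Proposition~\ref{prop:normal} with $\varepsilon=1/(24\kappa^2)$ applies to all $y^j$ once $k$ is large. As $u_k\in K$, we have $\langle v^j,u_k-y^j\rangle\le0$. Hence
\[
\sum_j\langle v^j,a\rangle\le\sum_j\langle v^j,y^j-\bar x\rangle\le6\kappa^2\varepsilon\|a\|^2=\tfrac14\|a\|^2,
\]
as claimed. The inner product of \eqref{eq:decomp} with $a$ now gives
\[
\|a\|^2\le\frac2g\|a\|\|V_ka\|+\frac12\|a\|^2,
\]
which is the first inequality in \eqref{eq:key}.

For the second, note that $\bar x\in K$, so $m_k(u_k)\le m_k(\bar x)+\|f_k\|^2$. With $\ell:=f_k+V_k(u_k-x_k)$, this gives
\[
\|\ell\|\le\Delta_k+\|f_k\|^2+\lambda\big(\|\bar x-x_k\|-\|u_k-x_k\|\big)\le\Delta_k+\|f_k\|^2+\lambda\|a\|.
\]
Since $V_ka=\ell-(f_k-V_k(x_k-\bar x))$ and $\lambda=g/8$, we conclude that
\[
\frac g4\|a\|\le\|V_ka\|\le2\Delta_k+\|f_k\|^2+\frac g8\|a\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
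Assume (H0)--(H2) with $\tau<\omega$, and assume that $K=X$ or $\dim X<\infty$. Run Algorithm~\ref{alg} with any $\theta\ge0$ and the parameters \eqref{eq:par}, from a point $x_0\in C$ with $\|x_0-x_*\|\le\delta/(165\kappa^2)$. Then it either stops at a solution or converges to some $\bar x\in C^*$. In the second case:
\begin{enumerate}
\item[(a)] If $f$ is semismooth at $\bar x$, then $\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|)$.
\item[(b)] If $f$ is semismooth of order $p$ at $\bar x$, then $\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^{1+p})$.
\item[(c)] If $f$ is semismooth of order $1$ at $\bar x$, only finitely many iterations are corrected.
\end{enumerate}
\end{theorem}
\begin{proof}
Convergence is Lemma~\ref{lem:lin}. Let $k$ be large. If iteration $k$ is corrected, \eqref{eq:tail} and \eqref{eq:key} give
\[
\|x_{k+1}-\bar x\|\le\frac2g\big(2\Delta_k+\|f_k\|^2\big).
\]
If it is not, \eqref{eq:lin}, (H2) and \eqref{eq:test} give
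\[
\|x_{k+1}-\bar x\|\le\frac{54\kappa^2\beta}{\omega}\,\gamma_k\|f_k\|^2 .
\]
We have $\|f_k\|\le L\|x_k-\bar x\|$. We also have $\gamma_k\le k$ and $\|f_k\|\le2^{-k}LD_0$, so $\gamma_k\|f_k\|^{1-p}\to0$ for each $p\in[0,1)$. This proves (a), and (b) for $p<1$.

Let $p=1$. By \eqref{eq:lin} and (H2), $\|x_k-\bar x\|=O(\|f_k\|)$. By \eqref{eq:key}, there is therefore a constant $c$ such that
\[
\|f(u_k)\|\le L\|u_k-\bar x\|\le c\|f_k\|^2
\]
in every corrected iteration with $k$ large. In such an iteration \eqref{eq:test} fails, while $c\|f_k\|\le\nu$ for large $k$. Hence $\gamma_k<c$. Each corrected iteration raises $\gamma_k$ by one, so there are finitely many. This proves (c). Since $\{\gamma_k\}$ is then bounded, (b) follows for $p=1$.
\end{proof}

\begin{remark}\label{rem:cost}
An iteration uses one Jacobian and at most $M+2$ values of $f$. Neither $M$ nor the radius of convergence depends on the dimension. If $K=C$, one may take $x_{k+1}=y_k$. In case (c), each iteration then eventually uses a single value of $f$.
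\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

In this section $C=K=X=Y$. A \emph{method} queries points $z_0=0,z_1,z_2,\dots$, and at $z_k$ it receives $f(z_k)$ and an element of $\partial f(z_k)$. Each query is an arbitrary measurable function of the earlier answers and of a random seed. The method may know $L$, $\tau$ and $\omega$. Its iterates are counted among the queries.

We use a chain construction, in the tradition of \cite{NY,CDHS}. The point is to build one that is homogeneous about its zero and has $\tau/\omega$ close to $1$.

Fix $\varepsilon\in(0,1/2)$. Since $\int_0^\varepsilon dt/t=\infty$, there are $t_0\in(0,\varepsilon)$ and a smooth $\chi:[0,\infty)\to[0,1]$ such that
\[
\chi=0\ \text{ on }[0,t_0],\qquad\chi=1\ \text{ on }[\varepsilon,\infty),\qquad|t\chi'(t)|\le\varepsilon .
\]
Put $G(u,v):=\chi(\|v\|/\|u\|)\,v$ for $u\ne0$, and $G(0,v):=v$. This map is continuous, positively homogeneous, and smooth away from $(0,0)$. By convention, $G'(0,0):=0$.

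Let $X=X_1\oplus X_2\oplus\cdots$ be a finite or countable orthogonal sum of nonzero finite-dimensional subspaces. Write $y^{(i)}$ for the component of $y$ in $X_i$. Define a map $F$ and linear operators $W(y)$ by $F(y)^{(1)}:=y^{(1)}$, $(W(y)d)^{(1)}:=d^{(1)}$ and, for $i\ge2$,
\[
F(y)^{(i)}:=G(y^{(i-1)},y^{(i)}),\qquad(W(y)d)^{(i)}:=G'(y^{(i-1)},y^{(i)})(d^{(i-1)},d^{(i)}).
\]

\begin{lemma}\label{lem:hard}
For all $y\in X$,
\begin{equation}\label{eq:hard}
\|F(y)-y\|\le\varepsilon\|y\|,\qquad W(y)y=F(y),\qquad\|W(y)-\tfrac12I\|\le\tfrac12+2\varepsilon .
\end{equation}
The map $F-\frac12I$ is $(\frac12+2\varepsilon)$-Lipschitz. If $\dim X<\infty$, then $W(y)$ belongs to the Clarke Jacobian of $F$ at $y$, and every element of that Jacobian satisfies the last two relations in \eqref{eq:hard}.
\end{lemma}
\begin{proof}
The first relation follows from $\|G(u,v)-v\|\le\varepsilon\|u\|$. The second is Euler's identity. For $t=\|v\|/\|u\|\in(t_0,\varepsilon)$,
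\[
G'(u,v)(\dot u,\dot v)=\chi(t)\dot v+t\chi'(t)\Big(\frac{\langle v,\dot v\rangle}{\|v\|^2}-\frac{\langle u,\dot u\rangle}{\|u\|^2}\Big)v,
\]
and the last term has norm at most $\varepsilon(\|\dot u\|+\|\dot v\|)$. At all other points, $G'(u,v)(\dot u,\dot v)$ is $0$ or $\dot v$. So $W(y)$ is within $2\varepsilon$ of an operator that multiplies each block by a number in $[0,1]$. This gives the third relation.

Along a segment, each pair $(y^{(i-1)},y^{(i)})$ vanishes either identically or at most once. Hence each block of $F(y)-F(z)$ is the integral over $s\in[0,1]$ of the same block of $W(z+s(y-z))(y-z)$. The Lipschitz bound follows.

Now let $\dim X<\infty$. Replace each zero block $y^{(i)}$ by a vector of norm $s\,t_0^{\,i}$, with $s>0$. At the new point $F$ is smooth, and its derivative tends to $W(y)$ as $s\downarrow0$. Finally, the last two relations in \eqref{eq:hard} hold for $F'$ wherever it exists, by homogeneity and the Lipschitz bound. They are preserved by limits and convex combinations.
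\end{proof}

\begin{theorem}\label{thm:lower}
For every $q>1$ there are constants $L,\tau,\omega$ with $\tau/\omega\le q$, and $c\in(0,1)$, with the following property. For every method on $X=\ell^2$ and all $r,\alpha\in(0,1)$, there are a mapping $f$ and a single-valued $\partial f$ such that:
\begin{enumerate}
\item[(a)] (H1) and (H2) hold on all of $X$, and $f$ has a unique zero $\bar x$, with $0<\|z_0-\bar x\|\le r$;
\item[(b)] $f(x)=V(x-\bar x)$ for all $x$ and $V\in\partial f(x)$, so $f$ is semismooth of order $1$ at $\bar x$;
\item[(c)] with probability at least $1-\alpha$,
\[
\|z_k-\bar x\|\ge c^{k+1}\|z_0-\bar x\|\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
For deterministic methods on $X=\R^n$, the same holds with the Clarke Jacobian, a suitable selection of its elements as answers, and $k\le n/2-1$ in (c).
\end{theorem}
\begin{proof}
Put $L=1+2\varepsilon$, $\tau=1+4\varepsilon$ and $\omega=1-\varepsilon$, with $\varepsilon$ so small that $\tau/\omega\le q$. Let $c:=(t_0/3)^2$ and $a_i:=r(t_0/3)^i$. For subspaces $X_i$ and unit vectors $\xi_i\in X_i$ to be chosen, define
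\[
\bar x:=\sum_ia_i\xi_i,\qquad f(x):=F(x-\bar x),
\]
and answer a query $x$ with $f(x)$ and $W(x-\bar x)$. Then $0<\|\bar x\|\le r/2$, and Lemma~\ref{lem:hard} gives (a) and (b).

Let $O_j(x)$ be the answer at $x$ with all output blocks of index greater than $j$ set to zero. It is determined by $x$ and by $X_i,\xi_i$ for $i\le j$. Suppose that
\begin{equation}\label{eq:small}
\|x^{(i)}\|\le a_i/2\qquad\text{for all }i\ge j .
\end{equation}
Then $y=x-\bar x$ satisfies $a_i/2\le\|y^{(i)}\|\le3a_i/2$ for $i\ge j$, so $\|y^{(i)}\|/\|y^{(i-1)}\|\le t_0$ for $i>j$. Hence the true answer at $x$ equals $O_j(x)$, and $\|x-\bar x\|\ge a_j/2$.

Consider the fictitious run $\tilde z_0,\tilde z_1,\dots$ in which query number $k$ is answered by $O_{2k+2}$. The point $\tilde z_k$ depends only on the seed and on $X_i,\xi_i$ for $i\le2k$. As long as each $\tilde z_k$ satisfies \eqref{eq:small} with $j=2k+2$, the fictitious run coincides with the true one, and
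\[
\|z_k-\bar x\|\ge\tfrac12a_{2k+2}=\tfrac12rc^{k+1}\ge c^{k+1}\|\bar x\|.
\]
It remains to choose the blocks so that this happens.

In $\ell^2$, let $X_i$ be spanned by the coordinate vectors with indices in $(N_{i-1},N_i]$, where $N_0=0$. Let $\xi_i$ be the first of them. Once $N_1,\dots,N_{i-1}$ are fixed, the random vectors $\tilde z_k$ with $2k\le i-1$ are defined. There are finitely many of them, and their tails tend to zero almost surely. So we can choose $N_i>N_{i-1}$ such that, with probability at least $1-2^{-i}\alpha$, all their tails beyond $N_i$ have norm at most $a_{i+1}/2$. With probability at least $1-\alpha$ this holds for every $i$, and then each $\tilde z_k$ satisfies \eqref{eq:small} with $j=2k+2$.

In $\R^n$, let $X_i=\R\xi_i$. For $k\le n/2-1$, extend $\xi_1,\dots,\xi_{2k}$ to an orthonormal system $\xi_1,\dots,\xi_{2k+2}$ such that $\tilde z_k$ lies in the span of $\xi_1,\dots,\xi_{2k+1}$. At the end, complete it to a basis. Then $\tilde z_k^{(i)}=0$ for $i\ge2k+2$.
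\end{proof}

Thus the conclusion of Theorem~\ref{thm:main}, with the cost stated in Remark~\ref{rem:cost}, is out of reach for every method once $\tau/\omega>1$ is allowed. This is so even for square, unconstrained systems with a unique solution.

\section{The unmodified methods}\label{sec:plain}

We return to the step \eqref{eq:LM} with the rule $\mu_k=\eta\|V_k^Tf(x_k)\|^\sigma$ of \cite{OO}, in finite dimension. An error bound does not make it superlinear, however small the kinks are.

\begin{example}\label{ex:fail}
Let $C=\R^3$, $\varepsilon\in(0,1)$, $\varphi(x):=x_3+\varepsilon|x_1|$ and
\[
f(x):=\Big(\varphi(x),\ \varepsilon\min\big\{|\varphi(x)|,\ \tfrac\varepsilon4(2|x_1|+|x_2|)\big\}\Big).
\]
This map is piecewise linear and $C^*=\{\varphi=0\}$, so (H2) holds with $\omega=1$. Since $f(x)-(x_3,0)$ is $2\varepsilon$-Lipschitz, (H1) holds with $\tau=4\varepsilon$.

Let $v_\pm:=(\pm1,2,\varepsilon)$. On thin open cones $U_\pm$ around $v_\pm$ we have $f(x)=V_\pm x$, where
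\[
V_\pm=\begin{pmatrix}\pm\varepsilon&0&1\\ \pm\varepsilon^2/2&\varepsilon^2/4&0\end{pmatrix},\qquad\ker V_\pm=\R v_\mp .
\]
The cosine of the angle between $v_+$ and $v_-$ is $\rho=(3+\varepsilon^2)/(5+\varepsilon^2)\in(3/5,2/3)$. From $x\in U_\pm$, the LM step leads to
\[
\mu(V_\pm^TV_\pm+\mu I)^{-1}x=P_{\R v_\mp}x+O(\mu\|x\|).
\]
For small $\mu$, this point lies in $U_\mp$ and has norm at most $\frac34\|x\|$. Now fix any $\eta,\sigma>0$ and start at $tv_+$ with $t>0$ small. The iterates alternate between $U_+$ and $U_-$ and tend to the solution $0$. The ratio of consecutive errors tends to $\rho$.
\end{example}

The failure is caused by a small nonzero singular value. If there are none and the Jacobians are surjective, no modification is needed. We write $V^\dagger:=V^T(VV^T)^{-1}$.

\begin{theorem}\label{thm:GN}
Let $X=\R^n$ and $Y=\R^m$, and let (H1) hold on a ball $B=B_\delta(x_0)\subset\Omega$. Suppose that $\|V^Tv\|\ge\omega\|v\|$ for all $x\in B$, $V\in\partial f(x)$ and $v\in\R^m$. Assume that $g:=\omega-\tau>0$ and $\|f(x_0)\|<g\delta/3$. Consider the iteration
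\[
x_{k+1}=x_k-V_k^\dagger f_k+w_k,\qquad V_k\in\partial f(x_k),\qquad\|w_k\|\le\nu_k\|f_k\|,
\]
where $\nu_k\le g/(2\omega L)$ and $\nu_k\to0$. It reaches or converges to a zero $\bar x$ of $f$, and $\|x_k-\bar x\|\le3\|f_k\|/g$.

Suppose that it does not terminate, and that $f$ is semismooth and directionally differentiable at $\bar x$. Then, for all large $k$,
\begin{equation}\label{eq:GN}
\|x_{k+1}-\bar x\|\le\frac2g\Big(\|f_k-V_k(x_k-\bar x)\|+L\|w_k\|\Big).
\end{equation}
In particular, the convergence is Q-superlinear.
\end{theorem}
\begin{proof}
Let $q:=\tau/\omega$, and note that $\|V_k^\dagger\|\le1/\omega$. While the points involved lie in $B$, (H1) gives
\[
\|f_{k+1}\|\le q\|f_k\|+L\|w_k\|\le\Big(1-\frac g{2\omega}\Big)\|f_k\|,\qquad\|V_k^\dagger f_k\|+\|w_k\|\le\frac3{2\omega}\|f_k\|.
\]
By induction they all lie in $B$, and the first assertion follows.

Put $e_k:=x_k-\bar x$ and
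\[
\psi_k:=\frac{\|f_k\|}{\omega\|e_k\|}\ge\frac g{3\omega}.
\]
Let $P_k=I-V_k^\dagger V_k$ be the projection onto $\ker V_k$. Define $\phi_k\in[0,\pi/2]$ by $\|P_ke_k\|=\|e_k\|\cos\phi_k$. Semismoothness gives $f_k=V_ke_k+o(\|e_k\|)$, and we have $w_k=o(\|e_k\|)$. Hence
\begin{equation}\label{eq:ang}
e_{k+1}=P_ke_k+o(\|e_k\|),\qquad\sin\phi_k=\frac{\|V_k^\dagger V_ke_k\|}{\|e_k\|}\le\psi_k+o(1).
\end{equation}
Since $f$ is Lipschitz and directionally differentiable at $\bar x$, we have $f(\bar x+e)=f'(\bar x;e)+o(\|e\|)$. Therefore, uniformly in $t\in[0,1]$,
\[
f(\bar x+te_k)=tf_k+o(\|e_k\|)=tV_ke_k+o(\|e_k\|).
\]
So the linear model at $x_k$ is accurate on the whole segment from $\bar x$ to $x_k$. Take $t=\cos^2\phi_k$, for which $\|P_ke_k-te_k\|=\|e_k\|\sin\phi_k\cos\phi_k$. Applying (H1) with $V_k$ to the points $x_{k+1}$ and $\bar x+te_k$, and using \eqref{eq:ang}, we get
\begin{equation}\label{eq:sincos}
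\|f_{k+1}\|\le\big(\tau\sin\phi_k\cos\phi_k+o(1)\big)\|e_k\|.
\end{equation}

Let $\rho:=(1+q)/2$. Suppose that $\psi_k\le\rho$ for some large $k$. By \eqref{eq:ang}, $\cos\phi_k$ is then bounded below by a positive constant depending only on $\rho$. Dividing \eqref{eq:sincos} by $\omega\|e_{k+1}\|=\omega(\cos\phi_k+o(1))\|e_k\|$ gives
\[
\psi_{k+1}\le q\sin\phi_k+o(1)\le q\psi_k+o(1)\le\rho\psi_k .
\]
The last step uses the lower bound on $\psi_k$. The argument now repeats at $k+1,k+2,\dots$ and gives $\psi_j\to0$, contradicting that lower bound.

Hence $\psi_k>\rho$ for all large $k$. By (H1) applied to $x_{k+1}$ and $\bar x$,
\[
\rho\omega\|e_{k+1}\|\le\|f_{k+1}\|\le\|V_ke_{k+1}\|+\tau\|e_{k+1}\|.
\]
Since $\rho\omega-\tau=g/2$ and $V_ke_{k+1}=V_ke_k-f_k+V_kw_k$, this proves \eqref{eq:GN}.
\end{proof}

\begin{remark}
The threshold in Theorem~\ref{thm:GN} is also sharp. Let $\tau>\omega$, and let $f:\R\to\R$ be odd, with slope $\omega+\tau$ on $[0,\omega/\tau]$ and slope $\omega$ beyond. Then $f(1)=2\omega$, and Newton's method cycles between $1$ and $-1$.
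\end{remark}

The method of \cite{OO} solves \eqref{eq:LM} with an error $r_k$ added to the right side, where $\|r_k\|\le\mu_k\dist(x_k)^{1+\sigma/2}$. It then sets $x_{k+1}=P_C(x_k+d_k,\theta_k^2\|d_k\|^2)$, with $\{\theta_k\}$ bounded. We recover the order $1+\sigma/2$ announced there for a class of nondifferentiable mappings.

\begin{corollary}\label{cor:OO}
Let $\partial f$ be the Clarke Jacobian, let $x_*\in C^*$ be interior to $C$, and let $\sigma\in(0,1]$. Suppose that every $V\in\partial f(x_*)$ has rank $m$ and that its $m$-th singular value exceeds $\diam\partial f(x_*)$. Suppose also that $f$ is directionally differentiable and semismooth of order $p$ at each solution near $x_*$. Then the method of \cite{OO}, started close enough to $x_*$, terminates or converges to a solution with Q-order $1+\min\{p,\sigma/2\}$. If $r_k=0$ for all $k$, the Q-order is $1+\min\{p,\sigma\}$.
\end{corollary}
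\begin{proof}
By upper semicontinuity, the hypotheses of Theorem~\ref{thm:GN} hold with fixed constants for all starting points near $x_*$. Its first assertion, with $w_k=0$, gives $\dist(x)\le3\|f(x)\|/g$ near $x_*$.

We bound the three parts of the deviation $w_k$ from the Gauss--Newton step. First, the exact LM step differs from $-V_k^\dagger f_k$ by at most $\mu_k\|f_k\|/\omega^3=O(\|f_k\|^{1+\sigma})$. Second, $r_k$ changes the step by at most $\|r_k\|/\mu_k=O(\|f_k\|^{1+\sigma/2})$. Third, $C$ contains a ball of a fixed radius $\delta'$ around $y=x_k+d_k$. If $x_{k+1}\ne y$, take $z=y+\delta'(y-x_{k+1})/\|y-x_{k+1}\|$ in Definition~\ref{def:proj}. This gives $\|x_{k+1}-y\|\le\theta_k^2\|d_k\|^2/\delta'=O(\|f_k\|^2)$.

So, if $x_0$ is close to $x_*$, the condition on $w_k$ holds at each step of the induction in Theorem~\ref{thm:GN}. The orders follow from \eqref{eq:GN}.
\end{proof}

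\section{Applications}\label{sec:appl}

Consider mappings $f(x)=Ax+B|Ex|-b$, where $A,B,E$ are matrices and $|\cdot|$ acts componentwise. Let $\partial f(x)$ consist of the matrices $A+B\operatorname{diag}(s)E$, where $s_i$ is the sign of $(Ex)_i$, or any number in $[-1,1]$ if $(Ex)_i=0$. Such an $f$ is directionally differentiable. If $f(\bar x)=0$, then $f(x)=V(x-\bar x)$ for all $x$ near $\bar x$ and all $V\in\partial f(x)$.

For the Gauss--Newton method ($w_k=0$), the right side of \eqref{eq:GN} is then eventually zero. So, under the hypotheses of Theorem~\ref{thm:GN}, the method must terminate.

\begin{corollary}\label{cor:AVE}
Let $A,B\in\R^{m\times n}$ with $m\le n$, and suppose that $\sigma_m(A)>3\|B\|$, where $\sigma_m$ is the $m$-th singular value. For every $b$ and every starting point, the Gauss--Newton method solves $Ax+B|x|=b$ in finitely many steps.
\end{corollary}
\begin{proof}
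Take $\tau=2\|B\|$, $\omega=\sigma_m(A)-\|B\|$ and $\delta$ large.
\end{proof}

For $m=n$ and $B=-I$, this is the known condition $\|A^{-1}\|<1/3$ of \cite{GBRS,BFP}, which is used to generate the test problems in \cite{OO}. For $m<n$, the solutions are not isolated.

Our second application is the interpolation of data by a ReLU network. Let $z_1,\dots,z_m\in\R^d$ be unit vectors and let $|b_i|\le1$. For $x=(x^{(1)},\dots,x^{(N)})\in(\R^d)^N$, define
\[
f_i(x):=\frac1{\sqrt N}\sum_{r=1}^Na_r\max\{0,\langle x^{(r)},z_i\rangle\}-b_i,\qquad i=1,\dots,m .
\]
The signs $a_r=\pm1$ are uniform, the initial weights $x_0^{(r)}$ are standard Gaussian, and all are independent. For a standard Gaussian vector $\xi$, let
\[
H_{ij}:=\langle z_i,z_j\rangle\,\mathbb P\big(\langle\xi,z_i\rangle>0,\ \langle\xi,z_j\rangle>0\big).
\]
We assume that the least eigenvalue $s^2$ of $H$ is positive. This holds if no two $z_i$ are parallel \cite[Theorem~3.1]{DZPS}.

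For wide networks, Gauss--Newton methods are known to converge linearly with the ReLU activation \cite{ZMG}, and quadratically with smooth activations \cite{Cai}. Theorem~\ref{thm:GN} shows that the kinks do not limit the rate. The probabilistic estimates in the proof are standard \cite{DZPS,ZMG}.

\begin{corollary}
Let $\alpha\in(0,1)$. If $N$ exceeds a polynomial in $m$, $1/s$ and $1/\alpha$, then with probability at least $1-\alpha$ the Gauss--Newton method started at $x_0$ reaches an exact zero of $f$ in finitely many steps.
\end{corollary}
\begin{proof}
The map $f$ has the form above. Block $(i,r)$ of a matrix $V\in\partial f(x)$ is $N^{-1/2}a_rc_{ir}z_i^T$, where $c_{ir}\in[0,1]$ is a slope of $\max\{0,\cdot\}$ at $\langle x^{(r)},z_i\rangle$. Almost surely $\partial f(x_0)=\{V_0\}$. Independence gives
\[
\mathbb E\|f(x_0)\|^2\le2m,\qquad\mathbb E\|V_0V_0^T-H\|_F^2\le m^2/N .
\]

Put $\delta:=25s^{-1}\sqrt{6m/\alpha}$ and $t:=N^{-1/3}$, and let $x\in B_\delta(x_0)$. The slope $c_{ir}$ can differ from its initial value only if $|\langle x_0^{(r)},z_i\rangle|\le t$ or $\|x^{(r)}-x_0^{(r)}\|>t$. The first event has probability at most $t$. The second occurs for at most $\delta^2/t^2$ indices $r$. So $\|V-V_0\|_F^2$ is bounded on the whole ball by a random variable with mean at most $m(1+\delta^2)N^{-1/3}$.

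By Markov's inequality, for polynomially large $N$, each of the following fails with probability at most $\alpha/3$:
\[
\|f(x_0)\|\le\sqrt{6m/\alpha},\qquad\sigma_m(V_0)\ge s/2,\qquad\|V-V_0\|\le s/8\ \text{ throughout }B_\delta(x_0).
\]
When all three hold, Theorem~\ref{thm:GN} applies with $\tau=s/4$ and $\omega=3s/8$.
\end{proof}

A ReLU network of any depth is a piecewise polynomial function of its weights. Theorem~\ref{thm:GN} therefore gives Q-quadratic convergence for any such network that satisfies the three displayed bounds with Clarke Jacobians.

\section{Conclusions}\label{sec:concl}

The ratio of the nonsmoothness $\tau$ to the error bound constant $\omega$ decides whether semismooth equations can be solved superlinearly at a dimension-free cost. Below $1$, an LM method with feasible inexact projections attains the order of the semismooth Newton method, without isolated solutions, rank conditions or uniform semismoothness. Above $1$, no method can guarantee this.

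We have not settled the boundary case $\tau=\omega$, nor the constrained error bound in infinite dimension. The parameters \eqref{eq:par} also require bounds on $L$, $\tau$ and $\omega$, and an adaptive choice would be useful in practice.

\begin{thebibliography}{99}\small

\bibitem{ADPS} A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos, C. Sirotenko, LeAP-SSN: a semismooth Newton method with global convergence rates, arXiv:2508.16468.

\bibitem{BFP} J.Y. Bello Cruz, O.P. Ferreira, L.F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, arXiv:1508.01581.

\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, Tame functions are semismooth, \emph{Math. Program.} 117 (2009), 5--19.

\bibitem{Cai} T. Cai et al., Gram--Gauss--Newton method: learning overparameterized neural networks for regression problems, arXiv:1905.11675.

\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.

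\bibitem{CD} V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611.

\bibitem{CNQ} X. Chen, Z. Nashed, L. Qi, Convergence of Newton's method for singular smooth and nonsmooth equations using adaptive outer inverses, \emph{SIAM J. Optim.} 7 (1997), 445--462.

\bibitem{Clarke} F.H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.

\bibitem{OF} F.R. de Oliveira, O.P. Ferreira, Inexact Newton method with feasible inexact projections for solving constrained smooth and nonsmooth equations, arXiv:1810.11640.

\bibitem{OO} F.R. de Oliveira, F.R. Oliveira, A version of the inexact Levenberg--Marquardt method for constrained nonsmooth equations, arXiv preprint, May 2021.

\bibitem{DZPS} S.S. Du, X. Zhai, B. P\'oczos, A. Singh, Gradient descent provably optimizes over-parameterized neural networks, \emph{ICLR}, 2019.

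\bibitem{EL} L. El Ghaoui, H. Lebret, Robust solutions to least-squares problems with uncertain data, \emph{SIAM J. Matrix Anal. Appl.} 18 (1997), 1035--1064.

\bibitem{FFH} F. Facchinei, A. Fischer, M. Herrich, An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, \emph{Math. Program.} 146 (2014), 1--36.

\bibitem{Fan} J. Fan, A Shamanskii-like Levenberg--Marquardt method for nonlinear equations, \emph{Comput. Optim. Appl.} 56 (2013), 63--80.

\bibitem{FHIS} A. Fischer, M. Herrich, A.F. Izmailov, M.V. Solodov, Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions, \emph{Comput. Optim. Appl.} 63 (2016), 425--459.

\bibitem{GGO} D.S. Gon\c{c}alves, M.L.N. Gon\c{c}alves, F.R. Oliveira, Levenberg--Marquardt methods with inexact projections for constrained nonlinear systems, arXiv:1908.06118.

\bibitem{GBRS} A. Griewank, J.-U. Bernt, M. Radons, T. Streubel, Solving piecewise linear equations in abs-normal form, arXiv:1701.00753.

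\bibitem{HNS} M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, \emph{Numer. Math.} 72 (1995), 21--37.

\bibitem{HTPW} J. Hu, T. Tian, S. Pan, Z. Wen, On the local convergence of the semismooth Newton method for composite optimization, arXiv:2211.01127.

\bibitem{KYF} C. Kanzow, N. Yamashita, M. Fukushima, Levenberg--Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, \emph{J. Comput. Appl. Math.} 172 (2004), 375--397.

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Pang} C.H.J. Pang, Set intersection problems: supporting hyperplanes and quadratic programming, arXiv:1212.6843.

\bibitem{QS} L. Qi, J. Sun, A nonsmooth version of Newton's method, \emph{Math. Program.} 58 (1993), 353--367.

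\bibitem{YF} N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg--Marquardt method, \emph{Computing Suppl.} 15 (2001), 239--249.

\bibitem{ZMG} G. Zhang, J. Martens, R. Grosse, Fast convergence of natural gradient descent for over-parameterized neural networks, \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
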